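# Beating the Gaussian Threshold in Nuclear Norm Recovery of a Fixed Square Low-rank Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nuclear norm minimization recovers an $n\times n$ matrix of rank $r$ from $O(nr)$ measurements. We ask how small the constant can be when the measurement map is designed freely, for real matrices, noiseless measurements and $r=o(n)$. For a fixed matrix, Gaussian maps have a sharp threshold at $6nr$. We show that this is not optimal. Replacing some Gaussian measurements by a partial trace gives recovery with high probability from $(6-\eta_0)nr$ measurements, where $\eta_0>0$ is a small absolute constant. For $r=1$, another design needs only $5.48n$. We also prove lower bounds for arbitrary maps as $r\to\infty$. Recovering a fixed unknown matrix with high probability requires $(3-o(1))nr$ measurements. Recovering all rank-$r$ matrices requires $((1+3\pi/8)^2-o(1))nr\approx4.74nr$, although $4nr$ measurements determine them.**

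## I. Introduction

Let $X_0\in\mathbb R^{n\times n}$ have rank $r$, and let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^p$ be linear. The *Nuclear Norm Heuristic* (NNH) is the program

$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=\mathcal A(X_0).\end{array}\tag{1}$$

We say that $\mathcal A$ *recovers* $X_0$ if $X_0$ is the unique solution. A guarantee is *uniform* if one map recovers all matrices of rank at most $r$. It is *nonuniform* if a random map, drawn without knowledge of $X_0$, recovers each fixed $X_0$ with probability tending to one (whp).

The Restricted Isometry Property (RIP) gives uniform guarantees with $p=O(nr)$ [19], [4]. Mohan and Fazel [15] weakened the RIP assumption, and pointed to a smaller constant in $O(nr)$ as a benefit. Sharp RIP conditions have since been found [3], and explicit constants have been obtained by analyzing Gaussian maps directly [17], [5], [11]. For $r=o(n)$, the nonuniform Gaussian threshold is $(6+o(1))nr$, and Gaussian maps fail below it [1, Theorems II and 4.3]. When $p$ is proportional to $n^2$, many other maps with independent entries share the Gaussian threshold [18].

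Further nonuniform progress must therefore come from a different kind of map. Designed maps are known to help when $X_0$ is positive semidefinite [12], or when the map may depend on $X_0$ [7]. For (1), we know of no earlier design that beats $6nr$. The lower bounds we know for arbitrary maps are dimension counts: about $2nr$ for a generic matrix, and about $4nr$ for all matrices (see [5], [6]).

This paper improves the nonuniform upper bound for every $r=o(n)$, and both lower bounds when also $r\to\infty$. The construction uses measurement spaces closed under $Y\mapsto YY^TY$. In such a space the singular values of a dual certificate can be flattened, which lowers its spectral norm.

Section II gives the construction, and Section III the lower bounds. Section IV compares the constants and states what remains open.

## II. Recovery results below the Gaussian threshold

We write $\|\cdot\|$ for the spectral norm, and $\tau(M)$ for the trace of $M$ divided by its dimension. The *dilation* of $M$ is $\hat M=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}$.

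**Definition II.1.** *Let $L\subset\mathbb R^{n\times n}$ be a subspace. The hybrid map built on $L$ records the orthogonal projection of $O_1^TXO_2$ onto $L$, together with $\langle G_i,X\rangle$ for $i\le p'$. Here $O_1,O_2$ are Haar orthogonal, the $G_i$ are standard Gaussian, and all are independent. The map uses $p=\dim L+p'$ measurements.*

**Definition II.2.** *The space $L_k$ consists of the matrices $\operatorname{diag}(y,\dots,y,0)$ with $d=\lfloor n/k\rfloor$ copies of $y\in\mathbb R^{k\times k}$.*

*Let $J_1,\dots,J_8\in\mathbb R^{8\times8}$ be the matrices of octonion multiplication, so that $J_i^TJ_j+J_j^TJ_i=2\delta_{ij}I$. The space $L_{\rm oct}$ consists of block diagonal matrices with $\lfloor n/8\rfloor$ arbitrary blocks from $\operatorname{span}\{J_i\}$, padded with zeros.*

Measuring $L_k$ means observing the sum of $d$ diagonal blocks, which is a partial trace. Our main result is the following.

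**Theorem II.3.** *Let $n\to\infty$ and $1\le r=o(n)$, and let $X_0$ be any deterministic $n\times n$ matrix of rank $r$.*

*(a) There are absolute constants $t_0,C>0$ with the following property. For fixed $t\in(0,t_0)$ and $k=\lfloor\sqrt{tnr}\rfloor$, the hybrid map built on $L_k$ recovers $X_0$ whp if*

$$p\ge\Big(6-\frac{t^3}{27}+Ct^{7/2}\Big)nr.\tag{2}$$

*In particular, $(6-\eta_0)nr$ measurements suffice for an absolute $\eta_0>0$.*

*(b) If $r=1$, the hybrid map built on $L_{\rm oct}$ recovers $X_0$ whp if $p\ge5.48n$.*

We use two published facts about Gaussian matrices. The second is needed only in Section III.

**Lemma II.4.** *([2], with [13] and [10]) Let $X=A_0+\sum g_iA_i$, where the $A_i$ are symmetric $N\times N$ matrices and the $g_i$ are independent standard Gaussians. Put $\mathcal S(Z)=\sum_{i\ge1} A_iZA_i$ and $\sigma^2=\|\mathcal S(I)\|$. Let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, for an absolute constant $C$:*

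*(i) For $Z\succ0$ and $x>0$, with probability at least $1-e^{-x^2}$,*
$$\lambda_{\max}(X)\le\lambda_{\max}(Z^{-1}+A_0+\mathcal S(Z))+C\sqrt{\sigma v}(\log N)^{3/4}+Cvx.$$

*(ii) If $A_0=0$ and $\eta>0$, the equation $Z^{-1}=\eta I+\mathcal S(Z)$ has a unique solution $Z\succ0$, and $\|\mathbb E(i\eta I-X)^{-1}+iZ\|\le C\sigma^2v^2\eta^{-5}$.*

The next lemma adapts the Gaussian width method of [17], [5]. It reduces recovery to the choice of one matrix $Y\in L$.

**Lemma II.5.** *Let $r=o(n)$, and let $U,V,U',V'$ be independent $n\times r$ matrices with independent $N(0,1/n)$ entries. Fix constants $\kappa,\rho,c$ and $\omega>\omega_0$, and put*
$$B=\kappa UV^T+U'V^T+UV'^T.$$
*Suppose that $Y\in L$ is a function of these four matrices, and that whp $\|Y\|\le\omega_0$ and*

$$\omega+\tau\big(\omega(\omega^2I-Y^TY)^{-1}\big)\le\rho+o(1),\tag{3}$$

$$2+\rho^2+(\kappa-\rho)^2+\frac{\|YV\|_F^2+\|Y^TU\|_F^2-2\langle Y,B\rangle}{r}\le c+o(1).\tag{4}$$

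*Then for each fixed $c'>c$, the hybrid map with $p'\ge c'nr$ recovers any fixed $X_0$ of rank $r$ whp.*

The choice $Y=0$, $\omega=1$, $\kappa=\rho=2$ gives the Gaussian constant $6$.

*Proof:* By invariance, take $O_1=O_2=I$, and let the singular vector matrices $\bar U,\bar V$ of $X_0$ be the polar factors of $U,V$. Put $E=\bar U\bar V^T$, $P=I-\bar U\bar U^T$ and $Q=I-\bar V\bar V^T$.

The block inequality [15, Lemma II.4] gives $\|X_0+H\|_*\ge\|X_0\|_*+\langle E,H\rangle+\|PHQ\|_*$. So it suffices that the kernel of the Gaussian measurements misses
$$\mathcal C=\{H\perp L:\ \|H\|_F=1,\ \langle E,H\rangle+\|PHQ\|_*\le0\}.$$
Let $w$ be the Gaussian width of $\mathcal C$. If $w\le\sqrt{p'-1}$, Gordon's theorem [8], [5] bounds the failure probability by $\exp(-(\sqrt{p'-1}-w)^2/2)$.

Take an independent $n\times n$ matrix $G'$ with $N(0,1/n)$ entries, and set
$$G=PG'Q-PU'\bar V^T-\bar UV'^T,\qquad M=G+Y.$$
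Given $U,V$, the entries of $G$ are independent $N(0,1/n)$.

Condition on $Y$ and apply Lemma II.4(i) to $\hat Y+\hat G'$ with $Z=(\omega I-\hat Y)^{-1}$. Here $\sigma=1$ and $v^2=2/n$. The matrix $\mathcal S(Z)$ is within $O(1/n)$ of the identity times the trace term in (3). Hence $\|PMQ\|\le\|G'+Y\|\le\rho'$ whp, where $\rho'=\rho+o(1)$. For $H\in\mathcal C$,
$$\langle G,H\rangle=\langle M,H\rangle\le\langle M-PMQ,H\rangle+\rho'\|PHQ\|_*\le\|M-PMQ-\rho'E\|_F.$$
The square of the right side is
$$\|M\bar V\|_F^2+\|M^T\bar U\|_F^2-\|\bar U^TM\bar V\|_F^2-2\rho'\langle M,E\rangle+\rho'^2r.\tag{5}$$
Expanding $\|\bar U^TM\bar V-(\kappa-\rho)I\|_F^2\ge0$ gives
$$\|\bar U^TM\bar V\|_F^2\ge2(\kappa-\rho)\langle M,E\rangle-(\kappa-\rho)^2r.$$

Each of $U-\bar U$, $V-\bar V$, $G\bar V+U'$ and $G^T\bar U+V'$ has expected squared Frobenius norm $O(r^2/n)=o(r)$. So, up to errors $o(r)$, we may replace $M\bar V$ by $YV-U'$, $M^T\bar U$ by $Y^TU-V'$, and $\langle M,E\rangle$ by $\langle Y,UV^T\rangle$. By (4), expression (5) is then at most $(c+o(1))r$ whp.

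Given $U,V$, the variable $\sup_{H\in\mathcal C}\langle G,H\rangle$ has mean $w/\sqrt n$ and variance at most $1/n$. Thus $w\le\sqrt{(c+o(1))nr}$ whp, and Gordon's bound applies. ■

*Theorem II.3(a) Proof:* We first choose $Y$ by least squares, then flatten it, and finally evaluate (4). Throughout, $n\to\infty$ first, and traces stand for their limits in probability. The symbol $O(\cdot)$ refers to $t\to0$.

**Proof Part 1.** Put $\ell=dr$, so that $k/\ell\to t$ and $dk/n\to1$. Cut the first $dk$ rows of $U$ into $d$ blocks, place them side by side, and multiply by $\sqrt{n/\ell}$. This gives a $k\times\ell$ matrix $u$ with $N(0,1/\ell)$ entries. Define $v,u',v'$ in the same way, and set
$$\lambda=4-\tfrac{2t}3,\quad \kappa=2+\tfrac t2,\quad \alpha=uu^T,\quad\beta=vv^T,\quad b=\kappa uv^T+u'v^T+uv'^T,$$
$$\mathcal Q(y)=\tau\big(y^T(\lambda y+\alpha y+y\beta)-2y^Tb\big).$$
For $Y=\operatorname{diag}(y,\dots,y,0)$, the fraction in (4) tends to $\mathcal Q(y)-\lambda\tau(y^Ty)$.

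The minimizer $y_0$ of $\mathcal Q$ solves $\lambda y_0+\alpha y_0+y_0\beta=b$. It equals $\int_0^\infty e^{-x(\lambda+\alpha)}be^{-x\beta}dx$, so $\|y_0\|\le\|b\|/\lambda$. Whp both $\|\alpha-I\|$ and $\|\beta-I\|$ are $O(\sqrt t)$. Thus $y_0$ is a norm-convergent Neumann series of polynomials in Gaussian matrices, and all traces below converge in probability. The bound on $\|y_0\|$ gives uniform integrability, so we may compute the limits by taking expectations.

The matrices $uv^T\beta^{-1/2}$, $u'v^T\beta^{-1/2}$ and $\alpha^{-1/2}uv'^T$ are independent, with independent $N(0,1/\ell)$ entries. Therefore $y_0$ is within $O(t)$ in norm of a Gaussian matrix with entry variance $1/(6\ell)$. Writing $m_j=\tau((y_0^Ty_0)^j)$, we get
$$\|y_0\|=O(\sqrt t),\qquad m_3=5(t/6)^3+O(t^{7/2}).\tag{6}$$

We need $m_1$ and $m_2$ more precisely. Condition on $\alpha,\beta$, with eigenvalues $\alpha_i,\beta_j$. In their eigenbases,
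$$(y_0)_{ij}=\frac{\kappa\sqrt{\alpha_i\beta_j}\,O_{ij}+\sqrt{(\alpha_i+\beta_j)/\ell}\;g_{ij}}{\lambda+\alpha_i+\beta_j},\tag{7}$$
where $O$ is Haar orthogonal of size $\ell$ and the $g_{ij}$ are independent standard Gaussians. The relevant Haar moments are
$$\mathbb EO_{11}^2=\frac1\ell,\quad\mathbb EO_{11}^2O_{12}^2=\frac1{\ell(\ell+2)},\quad\mathbb EO_{11}O_{12}O_{21}O_{22}=\frac{-1}{(\ell-1)\ell(\ell+2)}.$$

Let $\xi,\zeta$ be independent Marchenko–Pastur variables with ratio $t$. They have mean $1$, and their second, third and fourth central moments are $t$, $t^2$ and $2t^2+t^3$. Put
$$f(\xi,\zeta)=\frac{\kappa^2\xi\zeta+\xi+\zeta}{(\lambda+\xi+\zeta)^2},\qquad\bar f(\xi)=\mathbb E_\zeta f(\xi,\zeta).$$
Then $m_1=t\,\mathbb Ef=t/6+O(t^2)$.

Expand $m_2$ as a sum over two rows and two columns. Terms with equal rows contribute $t^2\mathbb E\bar f^2$, and so do terms with equal columns. Terms with both equal are negligible. In the remaining terms only $O$ contributes, and its coefficient in (7) is $1/3+O(\sqrt t)$. Since $\bar f'=1/12+O(\sqrt t)$ on the support of $\xi$,
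$$m_2-2m_1^2=2t^2\operatorname{Var}\bar f-\frac{t^3}{81}+O(t^{7/2})=\frac{t^3}{648}+O(t^{7/2}).\tag{8}$$

Formula (7) also gives
$$\mathcal Q(y_0)=-\tau(y_0^Tb)=-\kappa^2a-t+t\lambda h,\tag{9}$$
where $h=\mathbb E(\lambda+\xi+\zeta)^{-1}$ and $a=t\,\mathbb E[\xi\zeta/(\lambda+\xi+\zeta)]$. Expand about $\xi=\zeta=1$, with $D=\lambda+2$:
$$h=\frac1D+\frac{2t}{D^3}-\frac{2t^2}{D^4}+\frac{10t^2}{D^5}+O(t^{5/2})=\frac16+\frac t{36}+\frac{19t^2}{3888}+O(t^{5/2}).$$
Using $\xi\zeta=(\xi+\zeta-1)+(\xi-1)(\zeta-1)$, we get in the same way
$$\frac at=1-(D-1)h+\frac{2t^2}{D^3}+O(t^{5/2})=\frac16-\frac t{36}+\frac{13t^2}{3888}+O(t^{5/2}).$$
Consequently
$$t\lambda h=\frac{2t}3+\frac{t^3}{972}+O(t^{7/2}),\qquad\frac a{1-a}=\frac t6-\frac{5t^3}{3888}+O(t^{7/2}).\tag{10}$$

**Proof Part 2.** We flatten $y_0$ by setting
$$y=y_0-\tfrac43z,\qquad z=y_0y_0^Ty_0-2m_1y_0.$$
The corresponding $Y$ still lies in $L_k$. By (6) and (8), $\tau(y_0^Tz)=O(t^3)$ and
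$$\tau(z^Tz)=m_3-4m_1m_2+4m_1^3=(t/6)^3+O(t^{7/2}).$$
The quadratic part of $\mathcal Q$ has eigenvalues $6+O(\sqrt t)$, and $y_0$ is the minimizer. Therefore
$$\mathcal Q(y)=\mathcal Q(y_0)+\frac{4t^3}{81}+O(t^{7/2}).\tag{11}$$

Let $s=\tau(y^Ty)=m_1+O(t^3)$ and $\varphi=\tau((y^Ty)^2)-2s^2$. Expanding the fourth power,
$$\varphi=m_2-2m_1^2-\tfrac{16}3(m_3-2m_1m_2)+O(t^4)=-\frac{5t^3}{216}+O(t^{7/2}).\tag{12}$$
Also $\tau((y^Ty)^3)=5s^3+O(t^{7/2})$ and $\|y\|=O(\sqrt t)$.

Take $\omega=(1+2s)/\sqrt{1+s}$ and $\omega_0=1/2$. Let $\rho$ be the limit of the left side of (3), namely
$$\rho=\omega+\sum_{j\ge0}\tau((y^Ty)^j)\,\omega^{-2j-1}.$$
If the moments were the semicircular ones $1,s,2s^2,5s^3,\dots$, the sum $g$ would be the smaller root of $1/g+sg=\omega$. This root is $(1+s)^{-1/2}$, which gives $\omega+g=2\sqrt{1+s}$. Comparing the two series yields $\rho=2\sqrt{1+s}+\varphi+O(t^{7/2})$. Hence
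$$\rho^2=4+4s+4\varphi+O(t^{7/2}),\qquad\rho=2+t/6+O(t^2).\tag{13}$$

**Proof Part 3.** Condition (4) holds with $c=2+\rho^2+(\kappa-\rho)^2+\mathcal Q(y)-\lambda s$. Since $\dim L_k\le tnr$, the total constant is $t+c$. Substitute (9) and (11), eliminate $s$ by (13), and complete the square in $\kappa$:
$$\begin{aligned}t+c={}&2+\lambda+t\lambda h+\rho^2\Big(\frac t6-\frac a{1-a}\Big)+(1-a)\Big(\kappa-\frac\rho{1-a}\Big)^2\\&+4\varphi+\frac{4t^3}{81}+O(t^{7/2}).\end{aligned}$$
The completed square is $O(t^4)$, because $\rho/(1-a)=2+t/2+O(t^2)$. By (10) and (12),
$$t+c=6+\Big(\frac1{972}+\frac5{972}-\frac5{54}+\frac4{81}\Big)t^3+O(t^{7/2})=6-\frac{t^3}{27}+O(t^{7/2}).$$
Lemma II.5 now gives (2). ■

*Theorem II.3(b) Proof:* Take $\kappa=7/2$. For each diagonal $8\times8$ block $B_0$ of $B$, define $b\in\mathbb R^8$ by $b_j=\langle J_j,B_0\rangle$. Let the corresponding block of $Y$ be $\sum_jb_jJ_j/\|b\|_2$. These blocks are orthogonal matrices. So (3) holds with $\omega_0=1$, $\omega=\sqrt3$ and $\rho=3\sqrt3/2$, and $\|YV\|_F^2+\|Y^TU\|_F^2\to2$. Moreover, $\langle Y,B\rangle$ is the sum of $\|b\|_2$ over the independent blocks.

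The singular values of $\begin{bmatrix}\kappa&1\\1&0\end{bmatrix}$ satisfy $\sigma_1^2+\sigma_2^2=\kappa^2+2$. The block $nB_0$ is distributed as $\sigma_1g_1h_1^T+\sigma_2g_2h_2^T$, with four independent standard Gaussian vectors in $\mathbb R^8$. The vectors $J_1h,\dots,J_8h$ are orthogonal and have length $\|h\|_2$. Hence, given $h_1,h_2$, the vector $nb$ is Gaussian with covariance $(\sigma_1^2\|h_1\|_2^2+\sigma_2^2\|h_2\|_2^2)I$.

Jensen's inequality gives $\mathbb E\|nb\|_2\ge\chi^2\sqrt{\kappa^2+2}$, where $\chi=\mathbb E\|g_1\|_2$. Here $\chi^2/8=1225\pi/4096>0.9395$. By the law of large numbers, (4) holds with
$$c=2+\frac{27}4+\Big(\frac72-\frac{3\sqrt3}2\Big)^2+2-2(0.9395)\sqrt{14.25}<4.471.$$
Since $\dim L_{\rm oct}\le n$, the result follows. ■

The gain in part (a) comes from the cubic correction. Using $y_0$ alone in the same computation gives $6+t^3/81+O(t^{7/2})$, which is worse than the Gaussian constant.

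## III. Lower bounds for arbitrary maps

We now limit what any design can achieve. We state the first bound for rectangular matrices, to show that the shape matters.

**Theorem III.1.** *Let $1\le r<m\le n$, and let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear. Let $U,V$ be independent and uniformly distributed among matrices with $r$ orthonormal columns. If $\mathcal A$ recovers $UV^T$ with probability $q>0$, then*
$$p\ge(r-1)(m+n-r)+\frac{qr(m-r+1)(n-r+1)}m.\tag{14}$$

*Proof:* We first show that $\mathcal A$ is almost surely injective on the tangent space $T=\{UZ_1+Z_2V^T\}$. For $S\succ0$ and small $x>0$, the nuclear norms add in
$$UV^T=xUSV^T+U(I-xS)V^T.$$
So recovery of $UV^T$ implies recovery of $USV^T$. Thus $\mathcal A$ is injective on a set of positive measure in the manifold of rank-$r$ matrices. By analyticity, the rank of $\mathcal A|_T$ is maximal on an open set of full measure. If that rank were less than $\dim T$, the fibers there would have positive dimension. A set meeting each fiber at most once would then be null, a contradiction.

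Let $L$ be the row space of $\mathcal A$. For the columns $u_j,v_j$ of $U,V$, put
$$W_j=\{u_jx^T+zv_j^T:\ x\perp v_j,\ z\perp u_j\}\subset T.$$
Let $\Pi$ and $\Pi_j$ be the orthogonal projections onto $L\cap(\sum_iW_i)^\perp$ and $L\cap(\sum_{i\ne j}W_i)^\perp$. The space $\sum_{i\ne j}W_i$ has dimension $(r-1)(m+n-r)$. Injectivity therefore gives $\operatorname{rank}\Pi_j\le p-(r-1)(m+n-r)$.

If $UV^T$ is recovered, optimality provides $Y\in L$ with $YV=U$, $Y^TU=V$ and $\|Y\|\le1$. Then $\Pi Y=Y$, and so
$$r=\langle Y,\Pi(UV^T)\rangle\le\sqrt m\,\|\Pi(UV^T)\|_F.$$
Changing the sign of $u_j$ leaves $\Pi$ unchanged, so cross terms vanish in expectation. Given the other columns, $\Pi_j$ is fixed and $u_jv_j^T$ has covariance at most $I/((m-r+1)(n-r+1))$. Hence
$$\frac{qr^2}m\le\sum_j\mathbb E\|\Pi(u_jv_j^T)\|_F^2\le\sum_j\mathbb E\|\Pi_j(u_jv_j^T)\|_F^2\le r\,\frac{p-(r-1)(m+n-r)}{(m-r+1)(n-r+1)}.\qquad■$$

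By averaging, (14) applies to every nonuniform guarantee, with $q\to1$. For $r\to\infty$ and $r=o(m)$ it reads $p\ge(1-o(1))r(m+2n)$, which is $3nr$ for square matrices. The Gaussian threshold in this range is $(1+o(1))r(m+n+(\sqrt m+\sqrt n)^2)$ [1]. So Gaussian maps are asymptotically optimal for nonuniform recovery when $1\ll r\ll m\ll n$, in contrast with Theorem II.3.

The second bound concerns uniform guarantees, such as those of [15].

**Theorem III.2.** *Let $r\to\infty$ and $r=o(n)$. If a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^p$ recovers every matrix of rank at most $r$, then*
$$p\ge\big((1+3\pi/8)^2-o(1)\big)nr.$$

We need two lemmas. The first is in the spirit of the Alon–Boppana and Serre theorems for graphs. Related bounds for frames and sample covariance matrices appear in [9], [16]. Its proof uses Maronna's scatter normalization [14].

**Lemma III.3.** *Fix $c>1$ and $z>(\sqrt c-1)^2$. Let $a_1,\dots,a_r$ be i.i.d. $p\times n$ matrices with $p\le cnr$ and $r\,\mathbb Ea_1a_1^T\preceq I$. As $r\to\infty$, the expected fraction of eigenvalues of the block matrix $C=[a_i^Ta_j]$ that lie in $[0,z]$ stays bounded away from zero.*

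*Proof:* Pad with zero rows so that $p=\lfloor cnr\rfloor$. Add independent $N(0,\epsilon/(nr))$ entries to each $a_j$, and divide by $\sqrt{1+\epsilon}$. This preserves the hypothesis, and whp moves bounded singular values of $[a_1\cdots a_r]$ by $O(\sqrt\epsilon)$. Since $z$ ranges over an open interval, we may assume that such a Gaussian summand is present.

Fix $0<\nu<1/c$, and minimize over $M\succ0$ the function
$$-\log\det M+(r/\nu)\,\mathbb E\log\det(I+\nu a_1^TMa_1).$$
Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $M$. By Cauchy–Binet, for each $j\le n$ the second determinant is at least $\nu^j\mu_1\cdots\mu_j$ times the square of a $j\times j$ minor of a rotation of $a_1$. The Gaussian summand bounds the expected logarithm of that square from below, uniformly in $M$. So, up to a constant, the function is at least
$$-\sum_i\log\mu_i+\frac{rn}{\nu p}\sum_i\log_+\mu_i.$$
As $rn/(\nu p)>1$, a minimizer exists. It satisfies $M^{-1}=r\,\mathbb Ea_1D_1^2a_1^T\preceq I$, where $D_j=(I+\nu a_j^TMa_j)^{-1/2}$. For $b_j=M^{1/2}a_jD_j$ we obtain
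$$r\,\mathbb Eb_jb_j^T=I,\qquad D_j^2=I-\nu b_j^Tb_j,\qquad\|b_j\|^2\le1/\nu.$$

Choose $s$ with $\sqrt c-1<s<\sqrt z$, and put $\delta=z-s^2$. Define $F_j=zD_j^2-\delta I=s^2I-z\nu b_j^Tb_j$, and let $D,F$ be block diagonal with blocks $D_j,F_j$. Then
$$\Gamma:=[b_i^Tb_j]-F\succeq D(C-zI)D+\delta I.$$
Suppose the conclusion fails. Then, along a subsequence, the expected fraction $\theta$ of eigenvalues of $\Gamma$ below $\delta$ tends to zero.

Put $\eta=(\theta+1/r)^{1/3}$ and $R=(\Gamma-i\eta I)^{-1}$. Primes denote the same objects built from the first $r-1$ blocks, and $B'=[b_1\cdots b_{r-1}]$. The last diagonal block of $R$ is $S^{-1}$, where
$$S=b_r^T(I-B'R'B'^T)b_r-F_r-i\eta I.\tag{15}$$
Average over $b_r$ and use $B'^TB'=\Gamma'+F'$. The matrix $R-(R'\oplus0)$ has rank at most $n$ and norm at most $2/\eta$. Exchangeability of the blocks then gives
$$\frac p{nr}=1+\mathbb E\tau\big(S+(I+S^{-1})(F_r+i\eta I)\big)+o(1).\tag{16}$$

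Let $\phi(x)=1/x$ for $x\ge\delta$, and $\phi(x)=0$ otherwise. Let $G_0$ be the last diagonal block of $\phi(\Gamma)$, so that $0\preceq G_0\preceq I/\delta$. Put $S_0=b_r^T(I-B'\phi(\Gamma')B'^T)b_r-F_r$. This matrix is symmetric, and it is bounded because $B'^TB'\preceq\Gamma'+zI$.

Write $|Z|_1=\mathbb E\|Z\|_*/n$, and split the spectra of $\Gamma$ and $\Gamma'$ at $\delta$. Each of $S^{-1}-G_0$ and $S-S_0$ becomes a sum of two terms, one with spectral norm $O(\eta)$ and one with $|\cdot|_1=O(\theta/\eta)$. For the first difference this uses exchangeability. For the second it uses interlacing, $r\,\mathbb Eb_rb_r^T=I$ and $B'^TB'\preceq\Gamma'+zI$. Since $\|S^{-1}\|\le1/\eta$ and $|S^{-1}|_1=O(1)$,
$$|I-S_0G_0|_1\le|(S-S_0)S^{-1}|_1+|S_0(S^{-1}-G_0)|_1=O(\eta+\theta/\eta^2)=o(1).$$

Expanding $\tau((S_0-sI)G_0(S_0-sI))\ge0$ now gives $\mathbb E\tau(S_0+s^2G_0)\ge2s-o(1)$. Insert this in (16) and use $\mathbb E\tau(b_r^Tb_r)\le c$:
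$$c\ge(1+s)^2-z\nu c(1+1/\delta)-o(1).$$
This is false when $\nu$ is small enough. ■

The second lemma says that a Gaussian matrix with diffuse covariance has no larger nuclear norm than one with independent entries.

**Lemma III.4.** *Let $K$ be a centered Gaussian $n\times n$ matrix whose covariance has trace at most $n$ and norm at most $v^2$. Then $\mathbb E\|K\|_*\le(8/(3\pi)+o(1))n$ as $v\to0$, uniformly in $n$.*

*Proof:* Project out the eigenspaces of $\mathbb EKK^T$ and $\mathbb EK^TK$ with eigenvalues above $1/v$. The removed part has rank at most $2vn$, hence expected nuclear norm at most $\sqrt{2v}\,n$. We may therefore apply Lemma II.4(ii) to $\hat K$ with error $O(v\eta^{-5})$.

By uniqueness, the solution has the form $Z=\operatorname{diag}(Z_1,Z_2)$, where
$$Z_1^{-1}=\eta I+\mathbb EKZ_2K^T,\qquad Z_2^{-1}=\eta I+\mathbb EK^TZ_1K.$$
Work in eigenbases of $Z_1,Z_2$, with eigenvalues $z_i,z_j'$, and put $x_{ij}=z_iz_j'\,\mathbb EK_{ij}^2$. This array has row sums $x_i=1-\eta z_i$ and column sums $x_j'=1-\eta z_j'$. Call its total $nx$. Apply Jensen's inequality to the exponential, and then to the convex function $\phi(x)=-x\log(1-x)$:
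$$n\ge\eta^2\sum_{ij}\frac{x_{ij}}{(1-x_i)(1-x_j')}\ge\eta^2nx\exp\frac{\sum\phi(x_i)+\sum\phi(x_j')}{nx}\ge\frac{\eta^2nx}{(1-x)^2}.$$
Equality holds for independent $N(0,1/n)$ entries. So $x=\mathbb E\tau(KK^T(\eta^2I+KK^T)^{-1})+o(1)$ is at most its value under the quarter-circle law.

Finally, integrate over $\eta$ using $\sigma=\frac2\pi\int_0^\infty\frac{\sigma^2}{\sigma^2+\eta^2}\,d\eta$. The averaged integrand is at most $\min(1,\eta^{-2})$, and the quarter-circle law has mean $8/(3\pi)$. ■

*Theorem III.2 Proof:* Put $\gamma=8/(3\pi)$. Suppose that $p\le cnr$ along a subsequence, where $1<c<(1+1/\gamma)^2$. Choose $(\sqrt c-1)^2<z<z'<\gamma^{-2}$. Recovery depends only on the kernel, so we may assume $\mathcal A\mathcal A^*=(n/r)I$.

**Proof Part 1.** We construct a low-rank matrix with small measurements and nearly equal singular values. The quadratic form $g\mapsto\sum_k\|\mathcal A(ge_k^T)\|_2^2$ has trace at most $cn^2$. Put $\Lambda=\sqrt{n/r}$, and let $P$ project onto its eigenspaces with eigenvalues at most $\Lambda cn$. The corank of $P$ is at most $n/\Lambda$.

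Let $W$ have columns $w_j=Pg_j$, where $g_1,\dots,g_r$ are independent $N(0,I/n)$ vectors. Define $a_jx=\mathcal A(w_jx^T)$. These blocks satisfy the hypothesis of Lemma III.3.

Take a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[0,z]$ and to $0$ on $[z',\infty)$. Given $W$, let $X\in\mathbb R^{r\times n}$ be centered Gaussian, with covariance $\psi(C)$ for its stacked rows. Put $\Phi=\mathbb E[XX^T/n\mid W]$. Permutation and sign symmetry give $\mathbb E\Phi=\theta I$. By Lemma III.3, $\theta$ is bounded away from zero.

The map $a\mapsto\psi(a^Ta)$ is Lipschitz in Frobenius norm, being a block of a Lipschitz function of $\hat a$. Hence $\Phi_{ij}=\tau(\psi(C)_{ij})$ is $O(\sqrt\Lambda)$-Lipschitz in $(g_1,\dots,g_r)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi_{ij}=O(\Lambda/n)$. Given $W$, each entry of $XX^T/n$ has variance at most $2/n$. Therefore
$$\mathbb E\|XX^T/n-\theta I\|_F^2=O(r^2\Lambda/n)=o(r).$$
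Also $\mathbb E\|W^TW-I\|_F^2=o(r)$. So whp all but $o(r)$ singular values of $W$ and of $X/\sqrt{\theta n}$ are $1+o(1)$. For $X_0=WX$ it follows that, whp,
$$\|X_0\|_*\ge(1-o(1))\,r\sqrt{\theta n}.\tag{17}$$

**Proof Part 2.** The matrix $K=(r/n)\mathcal A^*\mathcal A(X_0)$ has the same measurements as $X_0$. Given $W$, it is centered Gaussian. Its covariance has norm at most $z'r/n$. Its covariance has trace at most $z'r\operatorname{Tr}\Phi$, which is $(1+o(1))z'\theta r^2$ whp. After rescaling, Lemma III.4 applies with $v^2=O(1/(\theta r))$, and gives whp
$$\mathbb E[\|K\|_*\mid W]\le(\gamma\sqrt{z'}+o(1))\,r\sqrt{\theta n}.$$
Since $\gamma\sqrt{z'}<1$, Markov's inequality and (17) show that $\|K\|_*<\|X_0\|_*$ with positive probability. Such an $X_0$ has rank at most $r$ and is not recovered. ■

A generic map with $4r(n-r)$ measurements is injective on matrices of rank at most $r$ [6]. Theorem III.2 shows that, for $1\ll r\ll n$, no choice of map lets the NNH reach this count. The same limit applies to any weakening of the hypothesis of [15, Theorem II.3], because its noisy error bound contains exact recovery as a special case.

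## IV. Discussion and Future Work

We showed that the Gaussian threshold is not the limit of the NNH for a fixed square matrix, and that for growing rank no design reaches the dimension counts. Table I collects the constants. The entry $16$ follows from Gordon's theorem: a unit matrix violating the null space condition of [17] has nuclear norm at most $2\sqrt r$, so the relevant width is at most $4\sqrt{nr}$.

| Guarantee | Dimension count | Lower bound here | Construction here | Gaussian maps |
|---|---|---|---|---|
| Nonuniform, $r=1$ | 2 | – | 5.48 | 6 |
| Nonuniform, $1\ll r\ll n$ | 2 | 3 | $6-\eta_0$ | 6 |
| Uniform, $1\ll r\ll n$ | 4 | 4.74 | – | at most 16 |

TABLE I. Leading constants in $p/(nr)$ for noiseless recovery of real $n\times n$ matrices.

The optimal constants remain open. We have not computed $\eta_0$, and a perturbative proof can only give a small value. Larger gains may come from taking $t$ of order one, or from combining several partial traces in independent bases. Our construction uses the random orientation of $X_0$ relative to the map, so it leaves open whether a designed map can also beat Gaussian maps for uniform recovery of square matrices.
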